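\documentclass[a4paper,preprint]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{c^{\mathrm{M}}}

\begin{document}
\title{Rare Quick Networks and the Failure of the Markov Formula for State Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state concentration exponent $c_t$ is the growth rate, in the number $n$ of units, of the mean number of states that merge with a random state within $t$ steps. It has been calculated by treating the distance between two trajectories as a Markov chain. The same assumption, believed to be exact for large $n$, underlies the theory of transients and cycles in fully connected Gaussian majority vote networks. We prove that it gives the wrong exponent for these networks when $t$ is large. The Markov formula never exceeds $0.396$, whereas the true exponent, for which we give a variational formula, satisfies $\lim_{t\to\infty}c_t>0.409$. The formula also fails at $t=2$ for Boolean networks with $K\ge2$ inputs per unit. In the fully connected case the excess comes from rare networks that funnel states into one pair of fixed points. For $\ln n\ll t\le n^{1/3}$ and large $n$, the probability that a network carries nearly all states to such a pair in $t$ steps lies between $e^{-0.284n}$ and $e^{-0.144n}$. For the existence of a fixed point that corrects random errors in a one-step sense, we find the exact rate $(\ln\pi-\gamma)/2$, where $\gamma$ is Euler's constant, and we show that the local fields then obey the Rayleigh law. These results concern the ensemble and do not determine the transient length of a typical network.
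\end{abstract}
\maketitle

\section{Introduction}

Randomly connected binary units are among the oldest models of gene regulation \cite{Kauffman} and of neural activity \cite{Amari74}. Their dynamics is a map on a finite set, so every trajectory ends on a cycle. A network is regarded as quick if this happens after few steps. Transient lengths are hard to calculate, and the theory has therefore focused on the event that ends a transient, namely the merging of two states.

Amari, Ando, Toyoizumi, and Masuda \cite{AATM} proposed to measure quickness by the exponent $c_t$ of the mean number of states that merge with a random state within $t$ steps. They evaluated $c_t$ by assuming that the distance between two trajectories is a Markov chain. This is true if the network is redrawn at every step, as in the annealed approximation of Derrida and Pomeau \cite{DP}. Reference~\cite{AATM} takes it to remain true for a fixed network when the number $n$ of units is large and $t$ is finite.

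For fully connected majority vote networks, the same assumption is the basis of the theory of attractors. Bastolla and Parisi \cite{BP} used it to compute the probability that a trajectory closes, and suggested that it becomes exact as $n\to\infty$. Toyoizumi and Huang \cite{TH} supported it by computing the Gaussian fluctuations of the overlaps. The theory assigns probability about $e^{-0.455n}$ to the return of a trajectory to a given earlier state. From this it derives transients and cycles of length about $e^{0.228n}$.

In this paper we show that the Markov assumption is not exact on the exponential scale on which it is used. We first express $c_t$ as a finite-dimensional variational problem (Theorem~\ref{th:exact}). Our main result is that, for fully connected networks, $c_t$ is strictly larger than the Markov value for all large $t$ (Theorem~\ref{th:fail}). The Markov value is also wrong for sparse majority vote networks when $t$ and the number of inputs are large, and for sparse Boolean networks with at least two inputs already at $t=2$.

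The mechanism in the fully connected case is that a fixed network pays for an unusual set of weights once and can use it at every step. Some networks are then quick in the literal sense: nearly all states reach one pair of fixed points in logarithmic time. We determine the exponential rate of their probability within a factor of two (Theorem~\ref{th:quick}). They are rare, but exponentially more common than the Markov theory allows. Finally, for a one-step notion of attraction, we find the exact rate and the limiting distribution of the local fields (Theorem~\ref{th:rayleigh}).

\section{Model}

The state space is $X=\{1,-1\}^n$, and the dynamics is $x(s+1)=fx(s)$, where the component rules $f_1,\dots,f_n$ are independent and identically distributed. We use three of the ensembles of Ref.~\cite{AATM}. In the dense majority vote network (DMN), which we always take to be fully connected,
\begin{equation}
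fx=\sgn(Wx),
\end{equation}
where the entries $w_{ij}$ of $W$ are independent $N(0,1/n)$ variables. In the sparse networks, each unit reads $K$ randomly chosen units, with $K$ fixed as $n\to\infty$. Its rule is a uniformly random Boolean function of these inputs (SBN) or the sign of their sum with independent centered Gaussian weights (SMN).

The overlap of two states is $q(x,y)=n^{-1}\sum_ix_iy_i$, and their distance is $d=(1-q)/2$. Let $\mu_t(z)=2^{-n}|f^{-t}z|$ be the fraction of states that arrive at $z$ after $t$ steps. For independent uniform states $x$ and $y$, the mean number of $t$-step ancestors of $f^tx$ is
\begin{equation}
\overline S_t=2^nP\{f^tx=f^ty\}=2^nE\sum_z\mu_t(z)^2 .
\label{eq:S}
\end{equation}
The exponent of state concentration is $c_t=\lim_{n\to\infty}n^{-1}\ln\overline S_t$. We show below that the limit exists. It is nondecreasing in $t$.

We write $\mathcal D(\cdot\|\cdot)$ for relative entropy and $H(d)=-d\ln d-(1-d)\ln(1-d)$. The relative entropy between two $\pm1$ variables with means $q$ and $p$ is
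\begin{equation}
D(q\|p)=\frac{1+q}2\ln\frac{1+q}{1+p}+\frac{1-q}2\ln\frac{1-q}{1-p}.
\end{equation}
Throughout, $Z$ is a standard Gaussian variable with density $\phi$, and $\one=(1,\dots,1)$.

For any $v\in X$, the substitution $w_{ij}\to v_iw_{ij}v_j$ preserves the law of the DMN and conjugates $f$ by the sign change that takes $v$ to $\one$. We refer to this as gauge invariance.

\section{Distance law and the Markov formula}

If two given states have distance $d$, a random unit separates them with a probability that tends to $\varphi(d)$ as $n\to\infty$. In terms of overlaps this distance law reads $g(q)=1-2\varphi((1-q)/2)$. For DMNs \cite{Amari74} and SBNs \cite{DP}, respectively,
\begin{equation}
g(q)=\frac2\pi\arcsin q,\qquad \varphi(d)=\frac12\left[1-(1-d)^K\right].
\end{equation}
For SMNs, $\varphi$ is the Bernstein polynomial of degree $K$ of the distance law of DMNs. In this notation, the formula of Ref.~\cite{AATM} for $c_t$ is
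\begin{equation}
\cM_t=\ln2-\min_{q_0,\dots,q_{t-1}}\ \sum_{s=0}^tD\bigl(q_s\|p_s\bigr),
\label{eq:markov}
\end{equation}
where $q_t=1$, $p_0=0$, and $p_s=g(q_{s-1})$ for $s\ge1$. For DMNs its values at $t=1,\dots,4$ are $0.157$, $0.205$, $0.225$, and $0.232$ \cite{AATM}. They approach $\ln2-0.455=0.238$ \cite{TH}. To avoid relying on numerical optimization, we use a cruder analytic bound.

\begin{proposition}\label{pr:markov}
For DMNs and every $t$, we have $\cM_t\le\ln2-\beta$, where
\[
\beta=\frac12-\frac2{\pi^2}=0.29735\ldots
\]
\end{proposition}

\begin{pf}
It suffices to show that
\begin{equation}
D(q'\|g(q))\ge\beta\,(q'^2-q^2)\qquad(-1\le q,q'\le1),
\label{eq:lyap}
\end{equation}
because the sum in Eq.~\eqref{eq:markov} then telescopes, starting from $q_{-1}=0$. Replacing $q$ and $q'$ by their absolute values does not increase the left side, so we may assume $0\le q<q'$.

Put $p=g(q)\le q$. The second derivative of $D(u\|p)$ in $u$ is $1/(1-u^2)$. Hence $D(q'\|p)\ge(q'-p)^2/[2(1-p^2)]$, and maximizing a quadratic function of $q'$ gives
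\[
\beta q'^2-D(q'\|p)\le\frac{\beta p^2}{1-2\beta(1-p^2)} .
\]
The right side is at most $\beta q^2$ exactly when $p^2(1-q^2)\le(1-2\beta)q^2(1-p^2)$. This is trivial for $q=0$. For $q=\sin\vartheta>0$ and $p=2\vartheta/\pi$, it becomes
\[
\frac1{\sin^2\vartheta}-\frac1{\vartheta^2}\le1-\frac4{\pi^2}.
\]
The left side equals $\sum_{k\ne0}(\vartheta-k\pi)^{-2}$, which is even and convex on $(-\pi,\pi)$. It is therefore increasing on $(0,\pi/2]$, and equality holds at $\pi/2$.
\end{pf}

\section{Exact exponent of state concentration}

A fixed network correlates states at different times, so the distances at equal times are not a sufficient description. We keep the whole history $(\xi_0,\dots,\xi_t,\eta_0,\dots,\eta_t)\in\Omega=\{1,-1\}^{2t+2}$ of a unit along the two trajectories.

Given a law $\nu$ on $\Omega$, we define another law $\Phi\nu$ on $\Omega$. Under $\Phi\nu$, the pair at time $0$ is uniform and independent of the other coordinates. The coordinates at times $1,\dots,t$ are the responses of one random unit to inputs at times $0,\dots,t-1$. For sparse networks, we apply one random rule to $K$ independent histories drawn from $\nu$. For DMNs, we take the signs of a centered Gaussian vector whose covariance is the matrix of second moments of $(\xi_0,\dots,\xi_{t-1},\eta_0,\dots,\eta_{t-1})$ under $\nu$. In each case $\Phi$ is continuous.

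\begin{theorem}\label{th:exact}
For SBNs, SMNs, and DMNs and every $t$, the limit $c_t$ exists, and
\begin{equation}
c_t=\ln2-\min\left\{\mathcal D(\nu\|\Phi\nu):\ \nu\{\xi_t=\eta_t\}=1\right\}.
\label{eq:exact}
\end{equation}
\end{theorem}

Rate functions of this kind are known for random networks with noise \cite{BAG,MS}. Here the method of types suffices.

\begin{pf}
Fix an array of states $x^j(s)$, with $1\le j\le k$ and $0\le s\le t$. Let $p$ be the joint law of the outputs of one random rule on the $kt$ states with $s<t$. Since the rules are independent, $k$ trajectories from independent uniform states equal this array with probability
\begin{equation}
2^{-kn}\prod_{i=1}^np\left(\bigl(x^j_i(s)\bigr)_{1\le j\le k,\ 1\le s\le t}\right).
\label{eq:array}
\end{equation}

For $k=2$, let $\nu$ be the empirical law of the $n$ histories. Then Eq.~\eqref{eq:array} equals $\exp[n\sum_\Omega\nu\ln\Phi_n\nu]$. Here $\Phi_n=\Phi$ for DMNs. For sparse networks, $\Phi_n$ differs from $\Phi$ only by sampling the inputs without replacement, so $\Phi_n\nu\le[1+O(1/n)]\Phi\nu$ and $\Phi_n\to\Phi$ uniformly.

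There are polynomially many empirical laws, and each belongs to $\exp[-n\sum_\Omega\nu\ln\nu+O(\ln n)]$ arrays. This gives the upper bound on $\overline S_t$. The minimum in Eq.~\eqref{eq:exact} is attained by lower semicontinuity. For the lower bound, approximate a minimizer $\nu$ by empirical laws supported within the support of $\nu$, where $\Phi\nu$ is positive, and use the continuity of $\Phi$.
\end{pf}

For DMNs, suppose that the pairs $(\xi_s,\eta_s)$ are independent under $\nu$, with zero means and correlations $q_s$. Then $\Phi\nu$ is also a product over time, and $\mathcal D(\nu\|\Phi\nu)$ is the sum in Eq.~\eqref{eq:markov}. Thus $c_t\ge\cM_t$, and the Markov formula amounts to the claim that correlations in time never lower the cost. For SBNs we can refute the formula at once.

\begin{proposition}\label{pr:sbn}
For SBNs with any $K\ge2$, we have $c_2>\cM_2$.
\end{proposition}

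\begin{pf}
Let $d_0,d_1$ be the distances at a minimizer of Eq.~\eqref{eq:markov}. Put $\varphi_0=\varphi(d_0)$ and $\bar\pi=1-\varphi(d_1)\ge1/2$. The choice $d_0=0$ costs at least $\ln2$, while the choice $d_0=1/2$, $d_1=\varphi(1/2)$ costs less. Hence $d_0>0$. The minimum in $d_1$ is then interior, and
\begin{equation}
\frac{d_1}{1-d_1}=\frac{\varphi_0}{1-\varphi_0}\,e^{-\varphi'(d_1)/\bar\pi}.
\label{eq:stat}
\end{equation}
In particular, $0<d_1<\varphi_0\le1/2$.

Let the pairs at times $0$ and $1$ be independent under $\nu$, with zero means and distances $d_0,d_1$. This determines $\Phi\nu$. Given these pairs, let the pair at time $2$ have its conditional law under $\Phi\nu$, further conditioned on $\xi_2=\eta_2$. Let $\pi_0$ and $\pi_1$ be the probabilities under $\Phi\nu$ that $\xi_2=\eta_2$, given $\xi_1=\eta_1$ and given $\xi_1\ne\eta_1$, respectively. Negating the rule shows that the value of $\xi_1$ does not affect them. Consequently, $\mathcal D(\nu\|\Phi\nu)$ is the Markov cost minus $\Lambda(d_1)$, where
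\[
\Lambda(d)=(1-d)\ln(\pi_0/\bar\pi)+d\ln(\pi_1/\bar\pi).
\]

A random truth table separates a pair of distinct input patterns with probability $1/2$, and it does so independently for two different unordered pairs. Let $2u$ be the probability that the unordered pair of input patterns at time $1$ equals that at time $0$, given that the two patterns at time $0$ differ. Then
\[
\pi_1=\bar\pi-u,\qquad \pi_0=\bar\pi+\frac{u\varphi_0}{1-\varphi_0}\le\bar\pi+u,\qquad
0<u\le2^{-K}d_1(1-d_1)^{K-1}.
\]
It follows that $\ln(\pi_0/\pi_1)\le3u/\bar\pi\le\varphi'(d_1)/\bar\pi$. By Eq.~\eqref{eq:stat}, $d_1\le d^*=\varphi_0\pi_1/\bar\pi$. The function $\Lambda$ is decreasing, and $\Lambda(d^*)$ is the relative entropy between Bernoulli laws with the distinct parameters $d^*$ and $\varphi_0$. Hence $\Lambda(d_1)>0$.
\end{pf}

This argument uses the repeated reading of entries of a finite truth table. It has no counterpart in DMNs, where the states on a typical trajectory are asymptotically orthogonal. Unless stated otherwise, the rest of the paper concerns DMNs.

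\section{Concentration toward a fixed point}

The stabilities of a state $v$ are the numbers $a_i=v_i(Wv)_i$. The state is a fixed point when all of them are positive, which has probability $2^{-n}$. Conditionally on this event, the stabilities are independent with the half-Gaussian density $2\phi$.

We now prescribe another law for them. Let $\rho$ be a probability density on $(0,\infty)$ with
\begin{equation}
I(\rho)=\int\rho\ln\frac{\rho}{2\phi}<\infty .
\end{equation}
Let $P_\rho$ be the law of
\begin{equation}
W=\frac1n\,a\one^{\mathsf T}+G\Bigl(\mathrm{Id}-\frac1n\one\one^{\mathsf T}\Bigr),
\label{eq:plant}
\end{equation}
where the $a_i$ are independent with density $\rho$, and $G$ is an independent matrix with independent $N(0,1/n)$ entries. Then $W\one=a$. The original law $P$ is obtained by giving the $a_i$ the density $\phi$, so $dP_\rho/dP=\prod_i\rho(a_i)/\phi(a_i)$. By the law of large numbers, any events $\mathcal E_n$ satisfy
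\begin{equation}
P_\rho(\mathcal E_n)\to1\quad\Longrightarrow\quad P(\mathcal E_n)\ge2^{-n}e^{-nI(\rho)-o(n)} .
\label{eq:change}
\end{equation}

For $a$ with law $\rho$, independent of $Z$, define
\begin{equation}
\psi_\rho(r)=E\sgn\bigl(ra+\sqrt{1-r^2}\,Z\bigr).
\end{equation}
This function is odd and continuous on $[-1,1]$. For $0\le r<1$ it equals $P\{|Z|\le\tau a\}$, where $\tau=r/\sqrt{1-r^2}$. It is the one-step retrieval map of associative memory \cite{KA,KNM,Gardner}, and its dependence on the stabilities has been used to optimize basins of attraction \cite{WS}. The following lemma justifies its iteration under $P_\rho$. The proof uses Gaussian conditioning in the manner of Bolthausen \cite{Bolthausen}.

\begin{lemma}\label{lem:rec}
Let $W$ have law $P_\rho$, let $x(0)$ be independent of $W$, and put $r_s=q(x(s),\one)$.

(a) There is an absolute constant $C$ such that, for $s<n$,
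\[
E\,|r_{s+1}-\psi_\rho(r_s)|\le C\sqrt{(s+2)/n}.
\]

(b) If $x(0)$ is uniform and $m$ is fixed, then $\sqrt n\,r_m$ converges in law to a centered Gaussian variable with variance $\sum_{j=0}^m\psi_\rho'(0)^{2j}$.
\end{lemma}

\begin{pf}
By Eq.~\eqref{eq:plant}, $Wx(s)=r_sa+G[x(s)-r_s\one]$. Apply the Gram--Schmidt procedure to the vectors $x(s)-r_s\one$, adding an arbitrary orthogonal direction whenever a residual vanishes. This gives orthogonal vectors $b_0,b_1,\dots$ of length $\sqrt n$ with
\[
x(s)-r_s\one=\sum_{u\le s}\theta_{su}b_u,\qquad \theta_{ss}\ge0,\qquad\sum_u\theta_{su}^2=1-r_s^2 .
\]
The vector $b_s$ is determined by $x(0)$, $a$, and $Gb_0,\dots,Gb_{s-1}$. Hence the vectors $z_s=Gb_s$ are independent standard Gaussian vectors, independent of $(x(0),a)$, and
\begin{equation}
r_{s+1}=\frac1n\sum_i\sgn\Bigl(r_sa_i+\sum_{u\le s}\theta_{su}z_{u,i}\Bigr).
\label{eq:emp}
\end{equation}

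The points $(a_i,z_{0,i},\dots,z_{s,i})$ are independent and identically distributed in $\mathbb R^{s+2}$. Half-spaces through the origin have Vapnik--Chervonenkis dimension $s+2$. For a class of dimension $V$, the supremum of the difference between empirical and true probabilities has mean $O(\sqrt{V/n})$ \cite{vdVW}. This bound is uniform over the class, so it applies to the random coefficients in Eq.~\eqref{eq:emp}. This proves (a).

For (b), we claim that $r_s\to0$ and $\theta_{ss}\to1$ in probability for each fixed $s$. This is clear for $s=0$. If it holds up to time $s$, then $x(u+1)$ differs from $\sgn z_u$ in $o(n)$ coordinates for each $u\le s$. The mutual overlaps of $\one,x(0),\dots,x(s+1)$ therefore tend to zero, which proves the claim at time $s+1$.

The empirical process indexed by half-spaces is asymptotically equicontinuous in the $L^2$ distance \cite{vdVW}. Thus its value at the half-space in Eq.~\eqref{eq:emp} may be replaced by its value at $\{z_s>0\}$. By induction on $s$,
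\[
\sqrt n\,r_{s+1}=\psi_\rho'(0)\sqrt n\,r_s+\frac1{\sqrt n}\sum_i\sgn z_{s,i}+o_P(1).
\]
The normalized sums and $\sqrt n\,r_0$ are independent and asymptotically standard Gaussian, which proves (b).
\end{pf}

The choice of $\rho$ rests on one identity. Let $R$ have the Rayleigh density $\rho_*(a)=ae^{-a^2/2}$. Since $P\{R\ge u\}=e^{-u^2/2}$,
\begin{equation}
P\{|Z|\le\tau R\}=E\,e^{-Z^2/(2\tau^2)}=\frac\tau{\sqrt{1+\tau^2}}=r .
\label{eq:identity}
\end{equation}
Thus $\psi_{\rho_*}$ is the identity map. With Rayleigh stabilities every overlap is preserved, and with slightly larger ones every positive overlap grows toward $1$. Because $R^2/2$ is exponentially distributed, $E\ln R=(\ln2-\gamma)/2$. The cost of this law is therefore
\begin{equation}
I_*=I(\rho_*)=E\ln\bigl(R\sqrt{\pi/2}\bigr)=\frac{\ln\pi-\gamma}2=0.28375\ldots,
\end{equation}
which is smaller than $\beta$.

\begin{theorem}\label{th:fail}
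For DMNs,
\[
\sup_t\cM_t\le\ln2-\beta<0.396,\qquad \lim_{t\to\infty}c_t\ge\ln2-I_*>0.409 .
\]
Moreover, $c_t>\cM_t$ for every $t\ge1400$. For each such $t$, the strict inequality also holds for SMNs with sufficiently large $K$.
\end{theorem}

\begin{pf}
The first bound is Proposition~\ref{pr:markov}. Let $0<r<1$ and $0<\delta<1/2$, and suppose that the $t$-fold iterate of $\psi_\rho$ takes $r$ above $1-2\delta$. Let $B(v)$ be the set of states within distance $\delta$ of $v$, so that $|B(v)|\le e^{nH(\delta)}$.

Consider the states whose overlap with $\one$ is the admissible value nearest to $r$. They form a fraction $e^{-nD(r\|0)+o(n)}$ of $X$. By Lemma~\ref{lem:rec}(a), with $P_\rho$-probability tending to one, at least half of them lie in $B(\one)$ after $t$ steps. Equation~\eqref{eq:change} gives
\[
E\,\mu_t(B(\one))^2\ge2^{-n}e^{-n[I(\rho)+2D(r\|0)]-o(n)}
\]
in the original ensemble. By gauge invariance, the same holds for every center $v$. The Cauchy--Schwarz inequality yields
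\[
\sum_v\mu_t(B(v))^2\le|B(\one)|^2\sum_z\mu_t(z)^2 .
\]
Taking expectations and using Eq.~\eqref{eq:S}, we obtain
\begin{equation}
c_t\ge\ln2-I(\rho)-2D(r\|0)-2H(\delta).
\label{eq:lower}
\end{equation}

Let $\rho$ be the law of $bR$ with $b>1$. A direct calculation gives $I(\rho)=I_*+b^2-1-\ln b$. By Eq.~\eqref{eq:identity}, $\psi_\rho$ acts on the variable $\tau$ as $\tau\mapsto b\tau$. Since $1-\tau/\sqrt{1+\tau^2}\le1/(2\tau^2)$, Eq.~\eqref{eq:lower} applies whenever
\begin{equation}
\frac{b^t\,r}{\sqrt{1-r^2}}>\frac1{2\sqrt\delta}.
\label{eq:time}
\end{equation}
Letting $t\to\infty$, and then $b\to1$ and $r,\delta\to0$, proves the bound on $\lim_tc_t$.

For $b=1.005$, $r=0.05$, and $\delta=0.0002$, condition~\eqref{eq:time} holds for $t\ge1400$. The terms $b^2-1-\ln b$, $2D(r\|0)$, and $2H(\delta)$ are less than $0.0051$, $0.0026$, and $0.0039$. Their sum is less than $0.0136<\beta-I_*$, so $c_t>\cM_t$.

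Finally, consider SMNs. Given the $K$ input histories, the fields of a unit are Gaussian, with covariance proportional to the empirical second moments. Thus $\Phi\nu$ converges to its value for DMNs as $K\to\infty$. Inserting a minimizer for DMNs in Eq.~\eqref{eq:exact} shows that the lower limit of $c_t$ is at least its value for DMNs. The distance laws converge uniformly and $D$ is jointly lower semicontinuous, so the upper limit of $\cM_t$ is at most its value for DMNs.
\end{pf}

The number $1400$ reflects the crudeness of Proposition~\ref{pr:markov}. With $b=1.08$, $r=0.2$, and $\delta=0.003$, Eq.~\eqref{eq:lower} already gives $c_{50}>0.2388$, which exceeds the numerical limit of $\cM_t$.

\section{Probability that a network is quick}

We now turn from the exponent to the transients themselves. Fix $0<\varepsilon<1/2$. We call a network \emph{$t$-quick} if it has a fixed point $v$ such that $f^tx\in\{v,-v\}$ for a fraction at least $1-\varepsilon$ of all states $x$. Both signs are needed because $f$ is odd.

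\begin{theorem}\label{th:quick}
Let $t=t_n$ satisfy $t_n/\ln n\to\infty$ and $t_n\le n^{1/3}$. For DMNs and all large $n$,
\[
e^{-nI_*-o(n)}\le P\{\text{the network is $t_n$-quick}\}\le e^{-0.144\,n}.
\]
\end{theorem}

In particular, a trajectory from a random state closes within $t_n+1$ steps with probability at least $e^{-0.284n}$. The Markov theory \cite{BP,TH} gives about $e^{-0.455n}$ for this event, and by Eq.~\eqref{eq:lyap} it gives at most $e^{-\beta n+o(n)}$.

For the lower bound, let $\rho_\kappa$ be the law of $\sqrt{\kappa^2+R^2}$, with $\kappa>0$. Its density is $e^{\kappa^2/2}\rho_*(a)$ on $a\ge\kappa$, so $I(\rho_\kappa)\to I_*$ as $\kappa\to0$. By Eq.~\eqref{eq:identity}, $\psi_{\rho_\kappa}(r)>r$ for $0<r<1$, and $\psi_{\rho_\kappa}'(0)=\sqrt{2/\pi}\,Ea>1$. Hence for every $\delta>0$ there is $\lambda>1$ such that
\begin{equation}
|\psi_{\rho_\kappa}(r)|\ge\lambda|r|\qquad(|r|\le1-\delta).
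\label{eq:expand}
\end{equation}

\begin{lemma}\label{lem:quick}
For every $\kappa>0$ there are $\delta>0$ and $C_\kappa$ such that the following statements hold with $P_{\rho_\kappa}$-probability tending to one.

(a) Every state at distance $d\in(0,\delta]$ from $\one$ is mapped to a state at distance less than $d/2$ from $\one$.

(b) A fraction at least $1-\varepsilon$ of all states reach the fixed points $\pm\one$ within $C_\kappa\ln n$ steps.
\end{lemma}

\begin{pf}
Choose $\delta\le1/4$ with $2H(\delta)<\kappa^2/64$. Suppose that $x$ has $dn$ negative coordinates, where $0<d\le\delta$, and that $fx$ has at least $dn/2$. Put $r=1-2d\ge1/2$. Since $a_i\ge\kappa$, there is a set $J$ of $\lceil dn/2\rceil$ units with
\[
\sum_{i\in J}\bigl[G(x-r\one)\bigr]_i\le-\kappa|J|/2 .
\]
For fixed $x$ and $J$, the left side is centered Gaussian with variance at most $4d|J|$. The inequality therefore has probability at most $e^{-\kappa^2n/64}$. There are at most $e^{2nH(\delta)}$ pairs $(x,J)$, which proves (a).

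For (b), let $x(0)$ be uniform, put $\Delta_s=|r_{s+1}-\psi_{\rho_\kappa}(r_s)|$, and fix $m\ge1$. As long as the absolute overlap has not exceeded $1-\delta$, Eq.~\eqref{eq:expand} gives
\[
|r_{m+j}|\ge\lambda^j\Bigl(|r_m|-\sum_{u<j}\lambda^{-u-1}\Delta_{m+u}\Bigr).
\]
Take $j=\lceil\ln n/\ln\lambda\rceil$. By Lemma~\ref{lem:rec}(a), the sum has mean at most $C'\sqrt{m/n}$, where $C'$ depends only on $\lambda$. By Lemma~\ref{lem:rec}(b), $\sqrt n\,r_m$ is asymptotically Gaussian with standard deviation at least $\lambda^m$. The expression in parentheses therefore exceeds $n^{-1/2}$ with a probability that tends to one as $n\to\infty$ and then $m\to\infty$.

On this event the right side exceeds $1$, so the absolute overlap must have exceeded $1-\delta$ by time $m+j$. By (a) and oddness, the trajectory reaches $\pm\one$ after at most $\log_2n+1$ further steps. Thus the expected fraction of states that fail to reach $\pm\one$ in $C_\kappa\ln n$ steps tends to zero, and Markov's inequality gives (b).
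\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:quick}]
By Lemma~\ref{lem:quick}, Eq.~\eqref{eq:change}, and gauge invariance, the network is $t_n$-quick with a prescribed pair $\pm v$ with probability at least $2^{-n}e^{-nI(\rho_\kappa)-o(n)}$. These $2^{n-1}$ events are disjoint because $\varepsilon<1/2$. Summing them and letting $\kappa\to0$ proves the lower bound.

For the upper bound, we show that a quick network must, at some step, raise the common overlap of many trajectories past $1/2$. We then bound the probability of that step. Fix an integer $k\ge2$ and $\zeta>0$, and put $\eta=\zeta^2/(6k^2)$.

For a set $A$ of initial states, let $m_s$ and $\Sigma_s$ be the mean and covariance of the unit vector $u_s=f^sx/\sqrt n$, with $x$ uniform on $A$. In a quick network we start with $A=f^{-t}v$, which contains at least a quarter of $X$.

Suppose that some $\Sigma_s$ with $s\le t$ has a unit eigenvector $e$ with eigenvalue above $\eta$. The variable $Y=e\cdot(u_s-m_s)$ has mean zero and $|Y|\le2$, so $E|Y|\ge\eta/2$. Split $A$ according to whether $Y>0$. Each part has relative size at least $\eta/8$. On average over the two parts, $|m_s|^2$ increases by at least $(E|Y|)^2\ge\eta^2/4$, and no other $|m_u|^2$ decreases. We replace $A$ by a part on which $\sum_{u\le t}|m_u|^2$ increases by at least $\eta^2/4$. This can happen at most $4(t+1)/\eta^2$ times. We end with a set such that
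\[
|A|\ge2^ne^{-o(n)},\qquad \|\Sigma_s\|\le\eta\quad(0\le s\le t).
\]

Subadditivity of entropy gives $n|m_0|^2/2\le\ln(2^n/|A|)=o(n)$, while $|m_t|^2=1$. Hence $|m_s|^2\le1/2<|m_{s+1}|^2$ for some $s<t$. For two independent initial states in $A$, the overlap at time $u$ has mean $|m_u|^2$ and variance $2m_u^{\mathsf T}\Sigma_um_u+\operatorname{tr}\Sigma_u^2\le3\eta$.

Now run $k$ trajectories from independent uniform states in $X$. Let $\mathcal F$ be the event that, for some $s<t$ and $q\in[0,1/2]$, all their mutual overlaps at time $s$ are within $\zeta$ of $q$, and
\begin{equation}
\frac1n\sum_i\Bigl(\frac1k\sum_{j=1}^kx_i^j(s+1)\Bigr)^2\ge\frac12-\zeta .
\label{eq:cross}
\end{equation}
All $k$ initial states lie in $A$ with probability $e^{-o(n)}$. Given this, Chebyshev's inequality shows that $\mathcal F$ has probability at least $1/2$. Therefore $P\{t\text{-quick}\}\le e^{o(n)}P(\mathcal F)$.

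To bound $P(\mathcal F)$, we use Eq.~\eqref{eq:array}. The law $p$ depends only on the overlap matrix of the $kt$ input states. There are at most $(n+1)^{k^2t^2}=e^{o(n)}$ such matrices. Fix one of them and a time $s$, and sum Eq.~\eqref{eq:array}, with this $p$, over all arrays that satisfy Eq.~\eqref{eq:cross}. The result is the probability of Eq.~\eqref{eq:cross} for $n$ independent samples from $p$. The exponential Markov inequality gives, for every $h>0$,
\[
\limsup_{n\to\infty}\frac1n\ln P(\mathcal F)\le-h\Bigl(\frac12-\zeta\Bigr)+\sup_\Gamma\ln E\,e^{h\bar\sigma^2}.
\]
Here $\bar\sigma$ is the average of the signs of an $N(0,\Gamma)$ vector. The supremum is over $k\times k$ correlation matrices whose off-diagonal entries are within $\zeta$ of a common $q\in[0,1/2]$.

Let $\zeta\to0$ and then $k\to\infty$. For constant correlation $q$, the average $\bar\sigma$ converges in $L^2$, uniformly in $q$, to $\erf\bigl(Z\sqrt{q/[2(1-q)]}\bigr)$. The absolute value of this variable is largest at $q=1/2$, where it is uniform on $[0,1]$. With $h=1.7$,
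\[
\frac h2-\ln\int_0^1e^{hu^2}du=0.85-\ln\sum_{j\ge0}\frac{1.7^j}{j!\,(2j+1)}>0.85-\ln2.0254>0.144 .
\]
\end{pf}

\section{Distribution of stabilities}

The Rayleigh law is the exact optimum for a one-step notion of attraction. Given $W$ and a state $v$, flip each coordinate of $v$ independently with probability $(1-r)/2$ to obtain $x$. Let $\Psi_v(r)$ be the mean of $q(fx,v)$ over the flips. We call $v$ \emph{corrective} if
\begin{equation}
\Psi_v(r)\ge r\qquad(n^{-1/3}\le r\le1).
\end{equation}
Thus one update does not increase the mean number of errors, at any error rate up to nearly $1/2$. Taking $r=1$ shows that a corrective state is a fixed point.

\begin{theorem}\label{th:rayleigh}
For DMNs,
\[
\lim_{n\to\infty}\frac1n\ln P\{\text{a corrective state exists}\}=-\frac{\ln\pi-\gamma}2 .
\]
Let $U$ be any weak neighborhood of the Rayleigh law. Conditionally on the existence of a corrective state, with probability tending to one, the empirical law of the stabilities of every corrective state belongs to $U$.
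\end{theorem}

We extend the definitions of $\psi_\rho(r)$, for $0<r<1$, and of the relative entropy $I(\rho)$ to all laws $\rho$ on $[0,\infty)$. Let $\mathcal C$ be the set of laws with $\psi_\rho(r)\ge r$ for all $r\in(0,1)$.

\begin{lemma}\label{lem:opt}
Every $\rho\in\mathcal C$ satisfies $I(\rho)\ge I_*+\mathcal D(\rho\|\rho_*)$.
\end{lemma}

\begin{pf}
We may assume $I(\rho)<\infty$. A variable $a$ with law $\rho$ is then positive and has a finite second moment. By Eq.~\eqref{eq:identity}, membership in $\mathcal C$ means that
\[
P\{|Z|/a\le\tau\}\ge P\{|Z|/R\le\tau\}\qquad(\tau>0).
\]
Thus $|Z|/a$ is stochastically smaller than $|Z|/R$. Taking the mean of the logarithm gives $E\ln a\ge E\ln R$. Since $\rho_*(a)/[2\phi(a)]=a\sqrt{\pi/2}$,
\[
I(\rho)=\mathcal D(\rho\|\rho_*)+E\ln\bigl(a\sqrt{\pi/2}\bigr)\ge\mathcal D(\rho\|\rho_*)+I_* .
\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:rayleigh}]
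Call row $w_i$ regular if $\bigl||w_i|-1\bigr|\le n^{-2/5}$ and $\max_j|w_{ij}|\le n^{-2/5}$. Under $P$ or $P_{\rho_\kappa}$, the rows are independent, and each is irregular with probability at most $e^{-cn^{1/5}}$ for some $c>0$ and all large $n$.

Take $v=\one$. Over the random flips, $w_i\cdot x$ has mean $ra_i$ and variance $(1-r^2)|w_i|^2$. Let $\hat\rho$ be the empirical law of the $a_i$, all assumed positive, and let $\iota$ be the fraction of irregular rows. Applying the Berry--Esseen theorem to each regular row gives
\begin{equation}
|\Psi_{\one}(r)-\psi_{\hat\rho}(r)|\le2\iota+\frac{Cn^{-2/5}}{\sqrt{1-r^2}} .
\label{eq:BE}
\end{equation}

For the upper bound, fix $\zeta>0$. The probability that $\iota>\zeta$ decays faster than any exponential in $n$. Outside this event, and for large $n$, a corrective state $\one$ has all $a_i>0$, and $\hat\rho$ belongs to the closed set
\[
\mathcal C_\zeta=\{\rho:\ \psi_\rho(r)\ge r-3\zeta\ \text{ for }\ \zeta\le r\le1-\zeta\}.
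\]
Positivity has probability $2^{-n}$, which cancels the number of choices of $v$. Sanov's theorem \cite{DZ} for the half-Gaussian law gives
\[
\limsup_{n\to\infty}\frac1n\ln P\{\text{a corrective state exists}\}\le-\inf_{\mathcal C_\zeta}I .
\]
The sets $\mathcal C_\zeta$ decrease to $\mathcal C$ as $\zeta\to0$, and $I$ has compact level sets. The infimum therefore tends to $\inf_{\mathcal C}I$, which equals $I_*$ by Lemma~\ref{lem:opt}. For open $U$, the same argument applies to $\mathcal C_\zeta\setminus U$. By Lemma~\ref{lem:opt}, it gives a rate strictly larger than $I_*$ for the existence of a corrective state whose empirical law is outside $U$.

It remains to prove the matching lower bound. Under $P_{\rho_\kappa}$, with probability tending to one, all rows are regular and both statements of Lemma~\ref{lem:quick} hold. Also $\sup_r|\psi_{\hat\rho}(r)-\psi_{\rho_\kappa}(r)|\le n^{-2/5}$ with probability tending to one, because this supremum is bounded by the Kolmogorov distance between $\hat\rho$ and $\rho_\kappa$.

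For $n^{-1/3}\le r\le1-\delta$, Eqs.~\eqref{eq:expand} and \eqref{eq:BE} give $\Psi_{\one}(r)\ge\lambda r-O(n^{-2/5})\ge r$. For $r>1-\delta$, the flip probability $p=(1-r)/2$ is less than $\delta/2$. By Chebyshev's inequality, the distance of $x$ from $\one$ exceeds $\delta$ with probability at most $4p/(n\delta^2)$. By Lemma~\ref{lem:quick}(a), the mean distance of $fx$ from $\one$ is at most $p/2+4p/(n\delta^2)\le p$.

Thus $\one$ is corrective, and $\pm\one$ attract more than half of all states. As before, the corresponding events for different pairs $\pm v$ are disjoint. Equation~\eqref{eq:change} gives the lower bound $e^{-nI(\rho_\kappa)-o(n)}$, and letting $\kappa\to0$ completes the proof of both assertions.
\end{pf}

\section{Discussion and conclusions}

We expressed the state concentration exponent as a variational problem and showed that the Markov formula is not its solution in general. The formula fails for SBNs with $K\ge2$ at $t=2$, for DMNs at all large $t$, and for SMNs when $t$ and then $K$ are large. For DMNs, the Markov theory also underestimates the probability of a short transient by an exponential factor.

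The earlier checks of the assumption could not have detected the effect in DMNs. The simulations of Ref.~\cite{AATM} have $t\le4$, whereas our networks need many steps to gather the states. The calculation of Ref.~\cite{TH} concerns small fluctuations around trajectories whose successive states are orthogonal. In our networks, successive states become strongly correlated as they approach the fixed point.

The result bears on the use of $c_t$ as a measure of quickness. For large $t$, an exponentially small part of the ensemble contributes more to $\overline S_t$ than the entire Markov estimate. A large value of $c_t$ is therefore not, by itself, evidence that a typical network is quick. Indeed, by Theorem~\ref{th:quick}, a typical DMN is not quick in the sense defined here.

Several questions are left unsolved. We have not evaluated $\lim_tc_t$ or found the first $t$ at which $c_t>\cM_t$ for DMNs. The rate $I_*$ is exact for corrective states, but the rate for quick networks is only shown to lie between $0.144$ and $I_*$. Most importantly, we neither prove nor contradict the prediction that a typical DMN has transients of length $e^{0.228n}$. The Markov value may well describe $\sum_z\mu_t(z)^2$ in a typical network. Our results show that a proof of this cannot come from the unrestricted ensemble average, because rare networks of the kind constructed here must first be removed.

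\end{document}
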